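\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\title{Sharp Replication Rates for Some-Pairs Problems\\ in Two Ranges of Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\begin{document}
\maketitle

\begin{abstract}
A some-pairs problem asks a MapReduce algorithm to bring together $m$ prescribed pairs from two sets of $n$ inputs, using reducers that hold $q$ inputs from each set. Ullman and Ullman found the worst-case replication rate to within a logarithmic factor. We find its leading constant in two ranges. Let $k=n/q$ and $m=c\,nk\ln k$, and suppose that $k$, $m/n$, and $q/\ln k$ tend to infinity. If $c\to0$, the rate is asymptotic to $\frac12kc\ln(1/c)$. If $c\ge2.13$, it is asymptotic to $\alpha k$, where $\alpha=c\ln(1/\alpha)$. Between these ranges our bounds differ by a factor of at most $3/2+o(1)$. For fixed $c\ge2.13$ the usual counting argument is not tight, and we improve it by showing that reducers which avoid overlapping one another have short descriptions.
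\end{abstract}

\section{Introduction}
\label{intro-sect}
The model of \cite{ADSU} judges a one-round MapReduce algorithm by two numbers: how many inputs one reducer may hold, and how many reducers an average input must visit. Ullman and Ullman \cite{UU} studied this tradeoff for {\em some-pairs problems}, in which every output depends on two inputs. Similarity joins and the theta-joins of \cite{OR11} have this form. Here we sharpen their worst-case bounds from both sides.

\subsection{Some-Pairs Problems as Covers by Rectangles}
Let $X$ and $Y$ be sets of $n$ inputs each. A {\em problem} is a set $E\subseteq X\times Y$ of $m$ pairs, which we also view as the edges of a bipartite graph. A {\em reducer} is a rectangle $S\times T\subseteq X\times Y$ with $|S|,|T|\le q$. A {\em mapping schema} is a collection of reducers, and it {\em solves} $E$ if their union contains $E$. Its {\em cost} is the sum of $|S|+|T|$ over its reducers, and its {\em replication rate} $r$ is its cost divided by $2n$. Let $R=R(n,m,q)$ be the least rate that suffices for every problem with $m$ edges. We assume $q<n/2$ and $n\le m\le n^2$, and we write
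$$k=\frac nq,\qquad d=\frac mn,\qquad L=\ln k,\qquad c=\frac d{kL}.$$

Algorithm A of \cite{UU} tiles all of $X\times Y$ by a grid of reducers and has rate $\lceil k\rceil$. Algorithm B uses one reducer per edge and has rate $d$. The main theorem of \cite{UU} says that some problem requires
\begin{equation}
\label{uu-eq}
r\ge\min\left(\frac k3,\ \frac d{6\log_2(ek)}\right)
\end{equation}
when every reducer is full. A further constant factor is lost there for arbitrary schemas.

\subsection{The New Bounds}
For $c>0$, let $\alpha(c)$ be the solution in $(0,1)$ of $\alpha=c\ln(1/\alpha)$, and put
$$U(c)=\begin{cases}\frac c2\ln\frac ec&\text{if }c\le1/e,\\ \alpha(c)&\text{if }c\ge1/e.\end{cases}$$
With $x=\ln(1/\alpha(c))$ we have $xe^x=1/c$ and $\alpha'(c)=x^2/(1+x)$. Thus $\alpha$ is concave and increases from 0 to 1, and $\alpha(c)\sim c\ln(1/c)$ as $c\to0$. The two branches of $U$ have the same value and slope at $1/e$, so $U$ is also increasing and concave.

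\begin{theorem}
\label{main-th}
Let $n$, $m$, and $q$ vary so that
\begin{equation}
\label{assume-eq}
k\to\infty,\qquad d\to\infty,\qquad q\ln(2+1/c)/L\to\infty.
\end{equation}
\begin{enumerate}
\item[(a)] If $c\to0$, then $R=(1+o(1))\,\dfrac{d\ln(1/c)}{2\ln k}$.
\item[(b)] If $c\ge2.13$, then $R=(1+o(1))\,k\,\alpha(c)$.
\item[(c)] For all $c$, we have $(2/3-o(1))\,kU(c)\le R\le(1+o(1))\,kU(c)$.
\end{enumerate}
\end{theorem}

The last condition in (\ref{assume-eq}) holds whenever $q/\ln k\to\infty$. For bounded $c$, it says that the elementary lower bound $d/q$ is negligible next to $kU(c)$. Without (\ref{assume-eq}), we still get a lower bound that implies (\ref{uu-eq}) for arbitrary schemas and is tight up to an absolute constant (Theorem~\ref{count-th} and Corollary~\ref{order-corr}).

\begin{example}
Let $k$ and $q/\ln k$ grow. Algorithms A and B tie when $m=n^2/q$. There \cite{UU} places $R$ between $\Omega(k/\ln k)$ and $k$, and we get $R\sim k\ln\ln k/(2\ln k)$. When $m=3nk\ln k$, the bound (\ref{uu-eq}) is $k/3$, counting schemas gives about $0.649k$, and the true rate is $(\alpha(3)+o(1))k\approx0.773k$.
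\end{example}

\subsection{Earlier Work}
Greiner and Jacob \cite{GJ} determined, up to constant factors, the worst-case I/O cost of multiplying a sparse matrix by a dense one. Their work turns on submatrices that fit in memory and are denser than average, which is essentially our combinatorial question. We therefore do not claim the order of magnitude of $R$ as a new phenomenon. Our concern is the leading constant.

Leading constants are known for two neighboring problems. Yakunin et al.\ \cite{YKSM} find the worst-case replication for nearly balanced edge partitions into a slowly growing number of parts, which is analogous to our limit $c\to\infty$. Lupanov, Nechiporuk, and Krapivin et al.\ find the worst-case cost of covers by complete bipartite subgraphs; see \cite{KPSS} for the results and their history. Our Algorithm D adapts their block construction with unbalanced rectangles, and Section~\ref{count-sect} adapts their counting argument. When $d\le k^{1-\Omega(1)}$, the upper bound in part (a) is a short deduction from Janzer, Sudakov, and Tomon \cite{JST}.

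The main new argument is the lower bound in part (b), which goes beyond counting. Its ingredients are credited in Section~\ref{sharp-sect}.

\section{Upper Bounds on the Replication Rate}
\label{upper-sect}
Algorithm A sends each $y\in Y$ to meet all of $X$. We can do better by preparing many subsets of each block of $X$ and letting $y$ choose one that happens to contain its neighbors in that block.

\subsection{Algorithm D}
A {\em star} is a set of edges with a common endpoint in $Y$, called its center. The algorithm receives $n'$ stars of at most $\Delta$ edges each, and integers $1\le t\le s\le\min(q,N)$. Let $b=\lceil n/N\rceil$ and $M=\lceil k/L\rceil$.
\begin{enumerate}
\item Pad $X$ with dummy inputs and divide it at random into $b$ blocks of size $N$.
\item In each block, choose $M$ independent, uniformly random subsets of size $s$, called {\em templates}.
\item If a star has $Z$ edges into a block, split them into $\lceil Z/t\rceil$ {\em pieces} of at most $t$ edges. Assign each piece to a template containing all of its $X$-endpoints. If there is none, cover the piece by Algorithm B.
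\item For each template, divide its pieces into as few groups of at most $q$ as possible. Each group gets a reducer holding the centers of its pieces and the template, without dummies.
\end{enumerate}

\subsection{Analysis of Algorithm D}
Let $\lambda=\Delta/b$ and $\pi=\binom st/\binom Nt$. We shall use both $\pi\ge((s-t)/N)^t$ and $\pi\ge(s/(eN))^t$.

\begin{lemma}
\label{alg-lemma}
The expected cost of Algorithm D is at most
$$n'b\chi\,(1+s/q)+2bn/L+2n'\Delta e^{-M\pi},$$
where $\chi=1+\lambda/t$. If $t>\lambda$, we may instead take $\chi=1+2\lambda/(t-\lambda)^2$.
\end{lemma}

\begin{proof}
For a given star and block, $Z$ is hypergeometric, with mean and variance at most $\lambda$. Thus $\E\lceil Z/t\rceil\le1+\lambda/t$. If $t>\lambda$, Chebyshev's inequality gives
$$\E\lceil Z/t\rceil\le1+\sum_{j\ge1}\Prob[Z>jt]\le1+\sum_{j\ge1}\frac\lambda{j^2(t-\lambda)^2}\le 1+\frac{2\lambda}{(t-\lambda)^2}.$$
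So the expected number of pieces is at most $n'b\chi$. A template with $g$ pieces costs at most $g+s\lceil g/q\rceil\le g(1+s/q)+s$, and $bMs\le2bn/L$. Finally, form the pieces without looking at the templates. A piece then finds no template with probability at most $(1-\pi)^M$, in which case it costs 2 per edge.
\end{proof}

Now assume (\ref{assume-eq}). We want to show that $R\le(1+o(1))kU(c)$. Put $\theta=L/\ln(1/c)$ when $c<1$. By passing to subsequences, we may assume that $c$ has a limit in $[0,\infty]$, and that $\theta$ does too if $c\to0$. If $c\to\infty$, Algorithm A suffices. Three cases remain. In the last two, $q/\theta\to\infty$, and our goal is a cost of $(1+o(1))m/\theta$.

\subsubsection*{Case 1: $c$ has a positive finite limit.}
Here $q/L\to\infty$. First consider $n'\le n$ stars with $\Delta=c'kL$, where $c'>0$ is fixed. Choose constants $a,\sigma\in(0,1)$ and $\tau$ with
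$$c'\sigma/a<\tau<1/\ln(1/a).$$
Set $s=\lceil\sigma q\rceil$, $N=\lceil s/a\rceil$, and $t=\lceil\tau L\rceil$. Then $b\sim ak/\sigma$ and $\lambda\sim c'\sigma L/a$, so $\chi=1+o(1)$. As $t=o(s)$, we have $\pi\ge k^{-\tau\ln(1/a)-o(1)}$, so $M\pi\ge k^{\Omega(1)}$. By Lemma~\ref{alg-lemma}, the cost is at most $n'k(a/\sigma+a)+o(nk)$.

If $c'\le1/e$, take $a=c'$ and let $\sigma$ increase to $1/\ln(1/c')$. Otherwise take $a=\alpha(c')$ and let $\sigma$ increase to 1. Either way $a/\sigma+a\to2U(c')$, so these stars can be covered at cost $2n'kU(c')+o(nk)$.

For an arbitrary problem, let $c_y=\deg(y)/(kL)$. The average of the $c_y$ is $c$. Fix $\eps>0$ with $1/\eps$ an integer. For each $1\le i\le\eps^{-2}$, apply the last bound with $c'=i\eps$ to the nodes with $(i-1)\eps<c_y\le i\eps$. At most $\eps cn$ nodes have $c_y>1/\eps$, and Algorithm A covers their edges at cost at most $(2\eps c+o(1))nk$. By concavity,
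$$\frac rk\le\frac1n\sum_yU(c_y+\eps)+\eps c+o(1)\le U(c+\eps)+\eps c+o(1).$$
Now let $\eps\to0$.

\subsubsection*{Case 2: $c\to0$ and $\theta\to\infty$.}
Fix $0<\eps<1/4$ and set
$$\Delta=\lceil\eps d\rceil,\qquad s=\lceil\eps q\rceil,\qquad t=\lfloor(1-\eps)\theta\rfloor,\qquad N=\lfloor(1-2\eps)\theta n/\Delta\rfloor.$$
The edges split into $n'\le m/\Delta+n=(1+\eps+o(1))m/\Delta$ stars of size at most $\Delta$. The ratio $N/s$ has order $\theta k/d=1/(c\ln(1/c))$, so eventually $t\le s\le N\le s/(ec)$. Hence $\pi\ge c^t\ge k^{-(1-\eps)}$.

Since $d=k^{1-1/\theta}L$ and $\theta\le L$, we have $n/N\to\infty$. Thus $\lambda\sim(1-2\eps)\theta$ and $\chi=1+o(1)$. The last two terms in Lemma~\ref{alg-lemma} are $o(m/\theta)$, and the cost is at most
$$\left(\frac{(1+\eps)^2}{1-2\eps}+o(1)\right)\frac m\theta.$$
Again let $\eps\to0$.

\subsubsection*{Case 3: $c\to0$ and $\theta\to\theta_0<\infty$.}
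Since $d=k^{1-1/\theta}L\ge1$, we have $\theta_0\ge1$, and so $q\to\infty$. We use the following result.

\begin{lemma}[{\cite[Theorems 1.2 and 1.4]{JST}}]
\label{jst-lemma}
Fix $\vartheta>1$ and let $\gamma=1-1/\vartheta$. Let $G$ be a graph with $n_0$ nodes and average degree at least $D$.
\begin{enumerate}
\item If $D$ is sufficiently large and $D\le n_0^\gamma$, then $G$ has a nonempty subgraph of average degree at least $2\vartheta$ on at most $n_0D^{-1/\gamma}(\ln D)^{C(\vartheta)}$ nodes.
\item If $\eps>0$ is fixed, $n_0$ is sufficiently large, and $D\ge n_0^{\gamma+\eps}$, then $G$ has such a subgraph on at most $C(\vartheta,\eps)$ nodes.
\end{enumerate}
\end{lemma}

Fix $\eps>0$ and $0<\vartheta<\theta_0$. We claim that eventually every set of at least $\eps m$ edges contains a nonempty subgraph on at most $q$ nodes with at least $\vartheta$ edges per node. If $\theta_0=1$, a star of large constant size will do, because $\eps d\to\infty$.

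Otherwise we may assume $\vartheta>1$. Choose $\gamma<\gamma_1<\gamma_2<1-1/\theta_0$. Our edges form a graph on $n_0=2n$ nodes with average degree at least $\eps d\ge k^{\gamma_2}$. If $k^{\gamma_1}\le n_0^\gamma$, part 1 with $D=k^{\gamma_1}$ gives a subgraph on $o(n/k)=o(q)$ nodes. If not, then $k^{\gamma_2}\ge n_0^{\gamma\gamma_2/\gamma_1}$, and part 2 gives one of bounded size. The claim follows.

Give such a subgraph a reducer and remove its edges. Repeat until fewer than $\eps m$ edges remain, and finish with Algorithm B. The cost is at most $m/\vartheta+2\eps m$. Letting $\vartheta\to\theta_0$ and $\eps\to0$ completes the last case.

\begin{theorem}
\label{upper-th}
Under (\ref{assume-eq}), $R\le(1+o(1))\,kU(c)$.
\end{theorem}

\subsection{A Bound for All Parameters}

\begin{lemma}
\label{allupper-lemma}
For all $q<n/2$ and $n\le m\le n^2$, we have $R=O(d/q+k\alpha(c))$.
\end{lemma}

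\begin{proof}
Algorithm A suffices unless $c$ is below a small absolute constant. In that case $k$ is large, since $c\ge1/(kL)$, and $k\alpha(c)=\Theta(d/\theta)$. If $\theta<4$, use Algorithm B.

Otherwise use Algorithm D with $\Delta=\lceil d\rceil$, $n'\le2n$, $s=q$, $t=\min(q,\lfloor\theta/4\rfloor)$, and $N=\lceil tn/d\rceil$. If $t=q$, then $N\ge q$ because $d\le n$. If $t<q$, then $N/q\ge t/(cL)\ge1/(8c\ln(1/c))\ge1$. Also $N/q\le2t/(cL)\le1/(ec)$, so $\pi\ge c^t\ge k^{-1/4}$. Since $d\ge k^{3/4}L\ge L\ge t$, we have $b=\Theta(d/t)$ and $\lambda=O(t)$. Lemma~\ref{alg-lemma} gives cost $O(m/t)$, that is, rate $O(d/q+d/\theta)$.
\end{proof}

\section{A Lower Bound by Counting}
\label{count-sect}
The proof of (\ref{uu-eq}) bounds the number of edges in a single reducer. We get more by considering a whole schema at once.

\subsection{Merging Small Reducers}
Since $|S||T|\le q(|S|+|T|)/2$, a schema of rate $r$ satisfies
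\begin{equation}
\label{area-eq}
\sum|S||T|\le qnr=n^2r/k.
\end{equation}

\begin{lemma}
\label{merge-lemma}
A problem solvable at cost at most $\Lambda$, where $\Lambda\ge q$, is solvable at cost at most $\Lambda$ with at most $2\Lambda/q$ reducers.
\end{lemma}

\begin{proof}
While two reducers have total cost at most $q$, replace them by one that holds all their inputs. The cost does not increase. At the end, either there is only one reducer or every two have total cost above $q$. In the latter case their average cost is above $q/2$.
\end{proof}

\subsection{Counting Mapping Schemas}

\begin{theorem}
\label{count-th}
For all $q<n/2$ and $n\le m\le n^2$,
$$R\ge\max\left(\frac dq,\ k\,\alpha\Bigl(\frac d{2k\ln(4ek)}\Bigr)\right).$$
\end{theorem}

\begin{proof}
The first bound follows from (\ref{area-eq}). For the second, we may assume $R<k$. Some problem contains a perfect matching, so the integer $\Lambda=2nR$ is at least $2n$. By Lemma~\ref{merge-lemma}, every problem is solved by a schema specified by at most $\Lambda$ input--reducer incidences, chosen from at most $2n\cdot2\Lambda/q=4k\Lambda$ possibilities. There are at most $(4ek)^\Lambda$ such choices. By (\ref{area-eq}), each of these schemas solves at most a fraction $(R/k)^m$ of the problems. Hence $(4ek)^{2nR}(R/k)^m\ge1$, or
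$$\frac Rk\ge\frac d{2k\ln(4ek)}\,\ln\frac kR.$$
This is equivalent to the second bound.
\end{proof}

From $\ln(1/\alpha)\ge1-\alpha$ we get $\alpha(c)\ge c/(1+c)$. The theorem therefore gives
$$\frac1R\le\frac1k+\frac{2\ln(4ek)}d\le\frac13\cdot\frac3k+\frac23\cdot\frac{6\log_2(ek)}d,$$
which implies (\ref{uu-eq}) for arbitrary schemas. Also, concavity gives $\alpha(\eps c)\ge\eps\alpha(c)$ for $0<\eps\le1$. Together with Lemma~\ref{allupper-lemma}, this yields:

\begin{corollary}
\label{order-corr}
For all $q<n/2$ and $n\le m\le n^2$, we have $R=\Theta(d/q+k\alpha(c))$, with absolute constants.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{main-th}(a) and (c)]
The upper bounds are Theorem~\ref{upper-th}. As $k\to\infty$, Theorem~\ref{count-th} and concavity give $R\ge(1-o(1))k\alpha(c/2)$. When $c\to0$, both $\alpha(c/2)$ and $U(c)$ are asymptotic to $\frac c2\ln(1/c)$, which proves (a).

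For (c), let $\psi(a)=a+c\ln(1/a)$. It decreases on $(0,c]$ and has its minimum at $c$, and $\psi(\alpha(c/2))=3\alpha(c/2)$. If $c\le1/e$, then $\psi(c)=2U(c)$. If $c\ge1/e$, then $\alpha(c/2)\le\alpha(c)\le c$ and $\psi(\alpha(c))=2U(c)$. In both cases $3\alpha(c/2)\ge2U(c)$.
\end{proof}

\section{A Lower Bound That Matches Algorithm D}
\label{sharp-sect}
For fixed $c\ge1/e$, counting gives $\alpha(c/2)$ while Algorithm D gives $\alpha(c)$. The count allows both sides of each reducer to be chosen freely, whereas the algorithm adapts only the $Y$-side to the problem. We shall show that a schema can use the freedom on both sides only if it wastes area on overlaps. For $c\ge2.13$, the waste cancels the gain.

To do so, we describe the reducers in random order, a device familiar from entropy proofs such as \cite{Rad}. A reducer that meets the earlier ones less than it ``should'' will be cheap to describe.

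Until Theorem~\ref{sharp-th} is proved, we assume that $k\to\infty$, $q/L\to\infty$, and
$$m=(c+o(1))Q,\qquad\text{where }Q=nkL=n^2L/q,$$
and $c>0$ now denotes a constant. Descriptions are prefix-free, and their lengths are measured in nats (one bit is $\ln2$ nats). Let $h=\lceil qL^6\rceil$, and call a rectangle {\em large} if both its sides have size at least $h$. For a function $w$ on $X\times Y$, write $w(C)=\sum_{z\in C}w(z)$.

\subsection{Describing One Reducer}
The first lemma is a weighted form of the graph container method of Kleitman and Winston \cite{KW}. Its proof uses multiplicative updates in the style of \cite{Lit}.

\begin{lemma}
\label{container-lemma}
Fix $K\ge1$ and $0<\delta\le1/2$. Let $w:X\times Y\to[0,K]$ satisfy $w(C)\ge|C|$ for every large rectangle $C$. Given $w$, every reducer $S\times T$ can be described with length at most
$$L\left(|S|+|T|-\frac{|S||T|-w(S\times T)}q\right)+(2\delta+o(1))qL,$$
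where the $o(1)$ is uniform in $w$, $S$, and $T$.
\end{lemma}

\begin{proof}
Put $g_y(x)=1-w(x,y)$ and $\zeta=\delta/(2K^2)$. We maintain weights $\xi(x)$ for $x\in X$, initially $1/k$, and the set $X'=\{x:\xi(x)\ge\delta q/h\}$. As long as some $y\in Y$ has
\begin{equation}
\label{update-eq}
\sum_{x\notin X'}g_y(x)\bigl(\one_S(x)-\xi(x)\bigr)>\delta q,
\end{equation}
record one such $y$, multiply $\xi(x)$ by $1+\zeta g_y(x)$ for every $x\notin X'$, and recompute $X'$.

Since $|\zeta g_y|\le1/2$, all weights stay positive and at most $\max(1/k,2\delta q/h)\le1$. Consider
$$\Phi=\sum_{x\in X}\xi(x)+\sum_{x\in S}\ln\frac1{\xi(x)}.$$
Initially $\Phi\le q(1+L)$, and always $\Phi\ge\sum_x\xi(x)$. Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we see that each update lowers $\Phi$ by at least $\zeta\delta q-\zeta^2K^2q=\delta^2q/(4K^2)$. So there are $O(L)$ updates, and at the end $|X'|\le(1+L)h/\delta$.

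Using the final weights, let
$$Y'=\Bigl\{y:\sum_{x\notin X'}\xi(x)g_y(x)>\delta q\Bigr\}.$$
We claim that $|Y'|<h$. Suppose not, and let $\bar g\le1$ be the average of $g_y$ over $y\in Y'$. The set $A=\{x:\bar g(x)>0\}$ has fewer than $h$ members, since otherwise $A\times Y'$ would violate the hypothesis on $w$. Thus $\sum_{x\notin X'}\xi(x)\bar g(x)\le h\cdot\delta q/h$, contrary to the definition of $Y'$.

Let $S_0=S\setminus X'$ and $T_0=T\setminus Y'$. For $y\in T_0$, the failure of (\ref{update-eq}) gives $\sum_{x\in S_0}g_y(x)\le2\delta q$. Summing over $T_0$ and using $w\ge0$, we get
$$|S_0||T_0|\le w(S\times T)+2\delta q^2.$$
Also $|S||T|-|S_0||T_0|\le q(|S|-|S_0|)+q(|T|-|T_0|)$. Therefore
$$|S_0|+|T_0|\le|S|+|T|-\frac{|S||T|-w(S\times T)}q+2\delta q.$$

The description starts with the recorded $y$'s, which determine $X'$ and $Y'$, and the sizes of $S$, $T$, $S_0$, and $T_0$. These take $O(L\ln n)=o(qL)$ nats, because $\ln n=L+\ln q=o(q)$. Next come $S\cap X'$ and $T\cap Y'$. They lie in known sets of size $O(qL^7)$, so they take $O(q\ln L)$ nats. Last come $S_0$ and $T_0$. They take $L(|S_0|+|T_0|)+O(q)$ nats, because $\ln\binom nj\le jL+q$ for $0\le j\le q$.
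\end{proof}

\subsection{Two Facts About Large Rectangles}
A schema may cover different regions of $X\times Y$ to different depths. We shall separate these regions by a partition that is cheap to describe. The proof is the energy argument behind weak regularity \cite{FK} and multicalibration \cite{HKRR}, with the error measured relative to each rectangle. For a map $v$ on $X\times Y$, we call its nonempty level sets {\em parts}, and write $v_P$ for its value on the part $P$. Norms are Euclidean.

\begin{lemma}
\label{partition-lemma}
Fix an integer $J\ge2$ and $\eta>0$. There are a finite set $V\subseteq[0,1]^{J-1}$, depending only on $J$ and $\eta$, and a family $\mathcal F$ of $e^{o(Q)}$ maps from $X\times Y$ to $V$, with the following property. For every $\phi:X\times Y\to[0,1]^{J-1}$, some $v\in\mathcal F$ satisfies
\begin{equation}
\label{calib-eq}
\sum_P\Bigl\|\sum_{z\in C\cap P}(\phi(z)-v_P)\Bigr\|\le\eta|C|\qquad\text{for every large rectangle }C.
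\end{equation}
\end{lemma}

\begin{proof}
Let $V$ contain a point within $\eta/2$ of each point of the cube. A {\em move} chooses a large rectangle $C$ and a map $g:V\to V$, and replaces $v$ by $g\circ v$ on $C$. Let $\mathcal F$ consist of the maps reachable from a fixed constant map by moves whose rectangles have total area at most $2Jn^2/\eta^2$. A move on $C=A\times B$ can be described in $O((|A|+|B|)L)=O(|C|L/h)$ nats. Hence $\ln|\mathcal F|=O(n^2L/h)=o(Q)$.

Given $\phi$, keep making moves that lower $\sum_z\|\phi(z)-v(z)\|^2$ by at least $\eta^2|C|/2$. This sum starts below $Jn^2$, so we stop at a member of $\mathcal F$. Let $C$ be large, and let $a_P$ be the mean of $\phi$ on $C\cap P$ when that set is nonempty. The move on $C$ that sends each $v_P$ to a point of $V$ nearest $a_P$ lowers the sum by at least $\sum_P|C\cap P|(\|a_P-v_P\|^2-\eta^2/4)$. Since we have stopped, $\sum_P|C\cap P|\,\|a_P-v_P\|^2\le\eta^2|C|$. The Cauchy--Schwarz inequality gives (\ref{calib-eq}).
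\end{proof}

For a given schema, let $f(z)$ be the number of reducers containing $z$. We next need concentration on all large rectangles at once. There can be too many of them for a union bound, so we test a small sample instead.

\begin{lemma}
\label{sample-lemma}
Fix $K\ge1$ and $0<\delta\le1/2$. Give the reducers of a schema independent random labels. For each $z$, let $D(z)\in[0,K]$ be a function of the labels of the reducers containing $z$, with $D(z)=0$ whenever $f(z)>L$. Then with probability $1-o(1)$, uniformly in the schema and in $D$, every large rectangle $C$ has $D(C)\ge\E D(C)-\delta|C|$.
\end{lemma}

\begin{proof}
Put $Z(z)=\E D(z)-D(z)$ and $t=\lceil6K^2L/\delta^2\rceil$. Choose $x_1,\dots,x_t\in X$ and $y_1,\dots,y_t\in Y$ uniformly and independently. Call this sample {\em separated} if no reducer contains the pairs $(x_i,y_j)$ for two different positions $(i,j)$ at which $f\le L$. Let $\mathcal E$ be the event that the sample is separated and $\sum_{i,j}Z(x_i,y_j)\ge\delta t^2/2$. For a fixed separated sample, the $t^2$ terms are independent and have mean zero. Hoeffding's inequality gives
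$$\Prob[\mathcal E]\le\exp(-\delta^2t^2/(2K^2))\le k^{-3t}.$$

Now fix labels for which some large $C=A\times B$ has $Z(C)>\delta|C|$. With probability at least $k^{-2t}$, every $x_i$ lies in $A$ and every $y_j$ lies in $B$. Condition on this event. The sample average of $Z$ has mean above $\delta$ and is at most $K$, so it is at least $\delta/2$ with probability at least $\delta/(2K)$.

Two different positions differ in their row index or in their column index. Given the first pair, with $f\le L$, the second therefore shares a reducer with it with probability at most $Lq/h$. So the sample fails to be separated with probability at most $t^4Lq/h=O(1/L)$.

Thus, for these labels, $\mathcal E$ has probability at least $k^{-2t}\delta/(4K)$. Comparing the two bounds, such labels occur with probability at most $(4K/\delta)k^{-t}=o(1)$.
\end{proof}

\subsection{Describing a Mapping Schema}
\label{schema-subsect}
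Fix $\rho>0$ and an integer $J\ge2$. Put $\delta=1/J$ and $s_i=i/J$. Call a schema {\em cheap} if it has rate at most $\rho k$ and at most $4\rho k^2$ reducers. By Lemma~\ref{merge-lemma}, every problem solvable at rate $\rho k$ has a cheap schema.

Consider a cheap schema. Let $\phi_i(z)=f(z)s_i(1-s_i)^{f(z)-1}$ for $0\le i<J$. Apply Lemma~\ref{partition-lemma} to $(\phi_1,\dots,\phi_{J-1})$ with $\eta=\delta^3$ to obtain $v$. Write $v_{P,i}$ for the coordinates of $v_P$, and set $v_{P,0}=0$. For each part $P$ define
$$\omega_P=\frac{|P|}{n^2},\qquad F_P(x)=\frac1{|P|}\sum_{z\in P}x^{f(z)},\qquad\mu_P=F_P'(1),\qquad u_P=1-F_P(0).$$
Thus $\mu_P$ is the average depth of the cover on $P$, and $u_P$ is the fraction of $P$ that is covered. By (\ref{area-eq}), $\sum_P\omega_P\mu_P\le\rho$. We measure the overlap within $P$ by
$$b_{P,i}=\frac{s_iF_P''(1-s_i)+\delta^2\mu_P}{v_{P,i}+\delta^2},\qquad\beta_{P,j}=\min_{0\le i\le j}b_{P,i},\qquad\beta_P=\frac1J\sum_{j=0}^{J-1}\beta_{P,j}.$$
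Since $b_{P,0}=\mu_P$, all the $\beta_{P,j}$ and $\beta_P$ lie in $[0,\mu_P]$.

\begin{claim}
\label{length-claim}
There is a prefix-free code for cheap schemas in which each has length at most
$$Q\Bigl(2\rho+\sum_P\omega_P(\beta_P-\mu_P)+11\rho\delta+o(1)\Bigr),$$
where the $o(1)$ is uniform over cheap schemas.
\end{claim}

\begin{proof}
Give each reducer an independent uniform label in $\{0,\dots,J-1\}$. Let $f_i(z)$ count the reducers containing $z$ with labels less than $i$. Then $\Prob[f_i(z)=1]=\phi_i(z)$. Let $i(P,j)\le j$ attain the minimum defining $\beta_{P,j}$. For $z\in P$ and $i=i(P,j)$, set
$$w_j(z)=\frac{\one[f_i(z)=1]+\delta^2}{v_{P,i}+\delta^2}+3\delta.$$
These functions take values in $[0,K]$ for $K=J^2+4$.

We first check the hypothesis of Lemma~\ref{container-lemma}. Fix $j$. Let $D(z)=\one[f_i(z)=1]/(v_{P,i}+\delta^2)$ if $f(z)\le L$, and $D(z)=0$ otherwise. When $f(z)>L$, we have $\phi_i(z)\le f(z)(1-\delta)^{f(z)-1}\le\delta^3$ for large $k$. So by Lemma~\ref{sample-lemma}, with probability $1-o(1)$ every large $C$ has
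$$w_j(C)\ge\sum_P\sum_{z\in C\cap P}\frac{\phi_{i(P,j)}(z)+\delta^2}{v_{P,i(P,j)}+\delta^2}+\delta|C|\ge|C|.$$
The last step uses (\ref{calib-eq}) and $\eta/\delta^2=\delta$. As $J$ is fixed, with probability $1-o(1)$ this holds for all $j$.

Let $W$ be the sum over all reducers of $w_j(S\times T)$, where $j$ is the label of the reducer $S\times T$. Condition on a particular reducer containing $z$ having label $j$. For $i\le j$, the count $f_i(z)$ is then binomial with parameters $f(z)-1$ and $s_i$. It equals 1 with probability $(f(z)-1)s_i(1-s_i)^{f(z)-2}$. Summing over the $f(z)$ reducers containing $z$, and then over $z$, gives
$$\E W=\sum_P|P|\,(\beta_P+3\delta\mu_P)\le n^2\Bigl(\sum_P\omega_P\beta_P+3\rho\delta\Bigr).$$
Since $W\ge0$, we can fix labels for which every $w_j$ satisfies the hypothesis of Lemma~\ref{container-lemma} and $W\le(1+o(1))\E W$.

Describe $v$, the table $i(P,j)$, and the number of reducers with each label, using $o(Q)$ nats. Then describe the reducers in increasing order of label. On reaching label $j$, the decoder can compute $w_j$, so Lemma~\ref{container-lemma} applies. The reducers take at most
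$$L\cdot2n\rho k-\frac Lq\sum_P|P|\mu_P+\frac LqW+4\rho k^2(2\delta+o(1))qL$$
nats in all. Substituting the bound on $W$ proves the claim.
\end{proof}

\subsection{The Price of Overlap}
Claim~\ref{length-claim} allows longer descriptions when $\beta_P$ is large. We now show that a large $\beta_P$ reduces the covered fraction $u_P$. Suppose that constants $\nu,\kappa>0$ satisfy
\begin{equation}
\label{line-eq}
\max\bigl(c\ln\mu-\mu,\ c\ln(1-e^{-\mu})\bigr)\le\nu\mu-\kappa\qquad\text{for all }\mu>0.
\end{equation}
Let $u_P^*=\max(u_P,e^{-\kappa/c})$. From here on, the constants in $O(\delta)$ depend only on $c$, $\nu$, $\kappa$, and $\rho$.

\begin{claim}
\label{overlap-claim}
Every cheap schema satisfies
$$\sum_P\omega_P\bigl(\beta_P-\mu_P+c\ln u_P^*\bigr)\le\nu\rho-\kappa+O(\delta).$$
\end{claim}

\begin{proof}
Each expression in parentheses is at most 0. Call $P$ {\em exceptional} if the mean of $(\phi_1,\dots,\phi_{J-1})$ on $P$ is farther than $\delta^2$ from $v_P$. By (\ref{calib-eq}) with $C=X\times Y$, the exceptional parts have total weight at most $\delta$. It therefore suffices to show, for each other part, that
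\begin{equation}
\label{part-eq}
\beta-\mu+c\ln u^*\le\nu\mu-\kappa+O(\delta),
\end{equation}
where we drop the subscript $P$. This is immediate if $\mu\ge\kappa/\nu$ or $u\le e^{-\kappa/c}$. So assume $u^*=u$ and $0<\mu<\kappa/\nu$.

Let $y_i=F'(1-s_i)$, so that $y_0=\mu$. The mean of $\phi_i$ on the part is $s_iy_i$, which is at most $v_i+\delta^2$. Hence, for $1\le i<J$,
$$\beta_is_iy_i\le b_i(v_i+\delta^2)=s_iF''(1-s_i)+\delta^2\mu.$$
Since $F''$ is nondecreasing on $[0,1]$, we have $\delta F''(1-s_i)\le y_{i-1}-y_i$. Multiplying the display by $\delta/s_i\le1$ therefore gives
$$(1+\delta\beta_i)\,y_i\le y_{i-1}+\delta^2\mu.$$
The $\beta_i$ are nonincreasing, lie in $[0,\mu]$, and have mean $\beta$. Thus $\sum_{l=1}^i\beta_l\ge(i+1)\beta-\mu$. Iterating the recurrence, we get for $0\le i<J$ that
$$\frac{y_i}\mu\le\prod_{l=1}^i\frac1{1+\delta\beta_l}+i\delta^2\le e^{-\beta(i+1)\delta}+O(\delta).$$
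As $F'$ is nondecreasing,
$$u=\int_0^1F'(1-s)\,ds\le\delta\sum_{i=0}^{J-1}y_i\le\mu\Bigl(\int_0^1e^{-\beta s}\,ds+O(\delta)\Bigr).$$
The last integral is at least $e^{-\kappa/\nu}$. So the left side of (\ref{part-eq}) is at most $O(\delta)$ plus
$$\beta-\mu+c\ln\mu+c\ln\int_0^1e^{-\beta s}\,ds.$$
By H\"older's inequality, this expression is convex in $\beta$. Its maximum on $[0,\mu]$ is thus at an endpoint. Its values there are $c\ln\mu-\mu$ and $c\ln(1-e^{-\mu})$, and (\ref{line-eq}) gives (\ref{part-eq}).
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}
\label{sharp-th}
Suppose that $k\to\infty$, $q/L\to\infty$, and $m=(c+o(1))nkL$ for a constant $c>0$. If $\nu,\kappa>0$ satisfy (\ref{line-eq}), then
$$R\ge\Bigl(\frac\kappa{2+\nu}-o(1)\Bigr)k.$$
\end{theorem}

\begin{proof}
Fix $0<\rho<\kappa/(2+\nu)$ and a large $J$. Draw $m$ pairs independently and uniformly from $X\times Y$. We show that with probability $1-o(1)$ no cheap schema covers them. That suffices, because repeated pairs can be replaced by new edges without making the problem easier.

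Call the draw {\em balanced} if every part $P$ of every map in $\mathcal F$ receives a number $m_P\ge(\omega_P-\delta/|V|)m$ of the pairs. By Hoeffding's inequality, the draw is unbalanced with probability at most $|\mathcal F||V|\exp(-2\delta^2m/|V|^2)=o(1)$.

Fix a cheap schema $\mathcal M$, with its partition from Section~\ref{schema-subsect} and its code length $\ell(\mathcal M)$. Given the part in which each pair falls, $\mathcal M$ covers all the pairs with probability $\prod_Pu_P^{m_P}\le\prod_P(u_P^*)^{m_P}$. Since $-\kappa/c\le\ln u_P^*\le0$, the probability $p(\mathcal M)$ that the draw is balanced and covered by $\mathcal M$ satisfies
$$p(\mathcal M)\le\exp\Bigl(Q\Bigl(c\sum_P\omega_P\ln u_P^*+O(\delta)+o(1)\Bigr)\Bigr).$$
By Claims~\ref{length-claim} and~\ref{overlap-claim},
$$p(\mathcal M)\,e^{\ell(\mathcal M)}\le\exp\bigl(Q((2+\nu)\rho-\kappa+O(\delta)+o(1))\bigr).$$
If $J$ was chosen large enough, the right side is eventually at most $e^{-\eps Q}$ for a constant $\eps>0$. Kraft's inequality says that $\sum_{\mathcal M}e^{-\ell(\mathcal M)}\le1$. Hence $\sum_{\mathcal M}p(\mathcal M)\le e^{-\eps Q}=o(1)$.
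\end{proof}

\begin{proof}[Proof of Theorem~\ref{main-th}(b)]
The upper bound is Theorem~\ref{upper-th}. For the lower bound, pass to a subsequence on which $d/(kL)$ has a limit $c\in[2.13,\infty]$. If the limit is infinite, Theorem~\ref{count-th} gives $R\ge(1-o(1))k$. Otherwise (\ref{assume-eq}) gives $q/L\to\infty$. Put
$$a=\alpha(c),\qquad\nu=c/a-1,\qquad\kappa=c+a.$$
Then $\nu>0$ and $\kappa/(2+\nu)=a$, so by Theorem~\ref{sharp-th} we need only check (\ref{line-eq}). For its first term,
$$c\ln\mu-\mu\le c\ln a+c(\mu/a-1)-\mu=\nu\mu-\kappa.$$
For its second term, $c\ln(1-e^{-\mu})-\nu\mu$ is largest when $e^{-\mu}=\nu/(c+\nu)$. Its value there is $-cH(\nu/c)$, where $H(t)=(1+t)\ln(1+t)-t\ln t$ is increasing. Let $x=\ln(1/a)=a/c$. Then $\nu/c=(1-x)e^x$ and $\kappa/c=1+x$, so we need
$$H\bigl((1-x)e^x\bigr)\ge1+x.$$
From $xe^x=1/c\le1/2.13$ we get $x<0.3357$. Since $(1-x)e^x$ decreases for $x>0$, it exceeds $0.9293$. Finally, $H(0.9293)>1.3359>1+x$.
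\end{proof}

\section{Conclusions}
\label{conclusion-sect}
Under the growth conditions (\ref{assume-eq}), we showed that the worst-case replication rate of a some-pairs problem is asymptotic to $kU(c)$ both when $c\to0$ and when $c\ge2.13$. For fixed $0<c<2.13$ we have not found the leading constant, and we know the rate only to within a factor of $3/2+o(1)$. The obstacle to lowering the threshold is the second term of (\ref{line-eq}), in which $1-e^{-\mu}$ is the fraction covered by reducers that overlap as if placed independently. We do not know whether every problem can profit from schemas of that kind. The leading constant for reducers too small to satisfy (\ref{assume-eq}) is also not settled here.

\begin{thebibliography}{99}
\bibitem{ADSU} F.~N. Afrati, A.~Das Sarma, S.~Salihoglu, and J.~D. Ullman. Upper and lower bounds on the cost of a map-reduce computation. {\em PVLDB}, 6(4):277--288, 2013.
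\bibitem{FK} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. {\em Combinatorica}, 19:175--220, 1999.
\bibitem{GJ} G.~Greiner and R.~Jacob. The I/O complexity of sparse matrix dense matrix multiplication. In {\em LATIN}, 2010.
\bibitem{HKRR} \'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In {\em ICML}, 2018.
\bibitem{JST} O.~Janzer, B.~Sudakov, and I.~Tomon. Small subgraphs with large average degree. {\em Combinatorica}, 2024. Theorem numbers refer to arXiv:2207.02170.
\bibitem{KW} D.~J. Kleitman and K.~J. Winston. On the number of graphs without 4-cycles. {\em Discrete Mathematics}, 41:167--172, 1982.
\bibitem{KPSS} A.~Krapivin, B.~Przybocki, N.~Sanhueza-Matamala, and B.~Subercaseaux. Optimal and efficient partite decompositions of hypergraphs. arXiv:2511.11855, 2025.
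\bibitem{Lit} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. {\em Machine Learning}, 2:285--318, 1988.
\bibitem{OR11} A.~Okcan and M.~Riedewald. Processing theta-joins using MapReduce. In {\em SIGMOD}, 2011.
\bibitem{Rad} J.~Radhakrishnan. An entropy proof of Bregman's theorem. {\em J. Combin. Theory Ser. A}, 77:161--164, 1997.
\bibitem{UU} J.~D. Ullman and J.~R. Ullman. Some pairs problems. arXiv:1602.01443, 2016.
\bibitem{YKSM} A.~Yakunin, A.~Kupavskii, A.~Sushin, and S.~Moiseev. Near-optimal edge partitioning via intersecting families. arXiv:2505.18026, 2025.
\end{thebibliography}
\end{document}
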